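\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\bas}{\mathrm{Bas}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
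\DeclareMathOperator{\betti}{Betti}

\title{Good Initial Basins Do Not Combine:\\ Overspecification in ReLU Networks with Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran and Shamir showed that on $m$ linearly independent inputs, a two-layer ReLU network with one output and $O(\log m)$ neurons is likely to be initialized in a basin containing a global minimum. We ask what happens when $k$ outputs share the hidden layer. At logarithmic width every output starts in an optimal basin, but we show that the intersection of these basins is far from optimal, even if a single neuron fits all the labels. For orthogonal inputs and such labels, with spread-out entries, the best loss in the intersection at width $n$ is a $(1+o(1))/n$ fraction of the loss of the zero predictor, against $(3/4)^n$ for one output. This persists until the width reaches $\sqrt{\min\{k,m\}}$, up to logarithmic factors, and then the loss drops to zero. Below this threshold we determine the best loss for spread-out labels of any rank, up to a constant factor, in terms of their singular values. The lower bounds rest on a topological comparison between random sign constraints and random sparsity constraints.
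\end{abstract}

\section{Introduction}

Wide neural networks are easier to train than narrow ones. One proposed explanation is geometric: as the width grows, a random starting point is more likely to lie in a simple region of the parameter space that already contains a good solution. \citet{SS} made this precise for two-layer ReLU networks with a scalar output. Their \emph{initial basin} consists of the parameters which agree with the starting point on which neurons are active on which examples, and on the signs of the output weights. They proved that for $m$ linearly independent inputs and any labels, at width $n$ this basin contains a global minimum with probability at least $1-m(3/4)^n$. A similar argument showed that the hard instances of \citet{AHW}, whose inputs have one non-zero coordinate, become easy at logarithmic width.

Many networks have a large number of outputs, and we ask whether the explanation extends to them. A network with $k$ outputs consists of $k$ scalar networks with a common hidden layer, each with its own initial basin. By a union bound, all of these basins are optimal at width $O(\log(km))$. Can the $k$ outputs be fitted \emph{simultaneously}, without any of them leaving its basin? We call the intersection of the $k$ basins the \emph{initial cell}. The width must of course be at least the rank of the $k\times m$ label matrix $Y$, and a natural guess is that this suffices up to logarithmic factors. The guess seems safest when all outputs have the same labels.

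In the first part of the paper (Sec.~\ref{sec:value}) we show that it fails even then. Suppose the inputs are orthogonal, $Y$ has low rank and is not concentrated on few rows or columns, and $n$ is somewhat smaller than $\sqrt{\min\{k,m\}}$. We prove that \emph{in nuclear norm, no network in the initial cell is noticeably closer to $Y$ than the zero network is}. From this we obtain the smallest squared loss in the cell up to a constant factor, and its exact asymptotics when the labels come from one neuron. It decays like $1/n$, whereas for one output the decay is exponential. We also give versions for random inputs and for arbitrary well-conditioned inputs.

In the second part (Sec.~\ref{sec:exact}) we show that the square root is the true threshold. For any linearly independent inputs and any labels of bounded rank, the initial cell contains a point of zero loss once $n$ exceeds $\sqrt{\min\{k,m\}}$ by a polylogarithmic factor. For comparison, the scalar theory gives a logarithmic lower bound on this width, and an upper bound of $O(k\log(km))$ by dividing the neurons among the outputs.

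These statements concern the geometry of the objective. Gradient descent can leave the initial cell, and our lower bounds say that it has to. Some methods cannot leave. On one-hot inputs the cell is exactly the orthant of the initial weights, so the bounds apply to every method that preserves the signs of the weights, including multiplicative updates. \citet[Sec.~8]{Madam} raise the possibility that such frozen signs limit expressive power, and our results give a simple setting in which they do. Persistence of the initial signs has also been reported in ordinary training \citep{SI}.

We close the introduction with related work. Activation regions of mildly overspecified networks are studied by \citet{SH} and \citet{KMTM}. The latter show that most regions have no bad differentiable local minima, and that for univariate inputs most contain a global minimum. \citet{KP} analyze randomly sampled activation patterns in the convex formulation of \citet{PE}, and \citet{BRS} bound the width at which random features reach full rank. These results concern a scalar output. \citet{SEPP} give a convex formulation for vector outputs, which uses all activation patterns and leaves the output weights free. Factorization with prescribed supports is NP-hard in the worst case \citep{LRG}, and for randomly masked networks \citet{GMB} prove a width lower bound that is logarithmic in the dimension. We know of no earlier polynomial lower bound for a rank-one target under random sign or support constraints.

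Several of our tools have precedents. For convex sets, the correspondence between the orthants and the coordinate subspaces that a set meets belongs to the theory of lopsided sets \citep{Law}. For graphs it is the correspondence between random orientations and random subgraphs \citep{McD,KM}. We need a version for non-convex sets, and get it from the Mayer--Vietoris inequality, a standard device for counting sign conditions \citep{BPR}. The duality in Lemma~\ref{lem:dual} is a matrix form of the duality between witnesses of a span program \citep{KW,IJ}. The square-root saving in our construction comes from a table with two indices, an idea in circuit complexity that goes back to \citet{Nech}.

\section{Preliminaries and Notation}

Vectors are bold-faced, $[n]=\{1,\dots,n\}$, and $[z]_+=\max\{z,0\}$ is applied entrywise. We write $\norm{\cdot}_F$ for the Frobenius norm and $\norm{\cdot}_*$ for the nuclear norm, the sum of the singular values. The letters $c,C$ denote positive universal constants, which may differ between statements.

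\subsection{Networks and Objective Function}

The sample $S$ consists of non-zero inputs $\bx_1,\dots,\bx_m\in\R^d$, which are the rows of a matrix $X$, and a non-zero label matrix $Y\in\R^{k\times m}$. A network of width $n$ has first-layer weights $W\in\R^{n\times d}$ with rows $\bw_i$, output weights $V\in\R^{k\times n}$ with rows $\bv_j$, and no biases. Its hidden layer on the sample is $H=[WX^\top]_+$, with columns $\bh_t$, and its predictions are $VH$. Unless stated otherwise, the objective is
\[
L_S(W,V)=\frac1m\norm{VH-Y}_F^2 .
\]
The zero predictor has loss $L_S(0)=\norm{Y}_F^2/m$.

\subsection{Initialization Scheme and the Initial Cell}

We use the class of initializations of \citet{SS}.

\begin{assumption}\label{as:init}
The rows of the initial matrices $W^0$ and $V^0$ are independent, spherically symmetric, and almost surely non-zero.
\end{assumption}

This is assumed throughout. It implies that the signs of the entries of $V^0$ are independent and uniform. If the inputs are orthogonal, so are the signs of the numbers $\inner{\bw_i^0,\bx_t}$.

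\begin{definition}[Initial cell]
The initial cell is the set of all $(W,V)$ such that
\[
\inner{\bw_i,\bx_t}\inner{\bw^0_i,\bx_t}\ge0\quad\text{and}\quad V_{ji}V^0_{ji}\ge0\qquad\text{for all } i\in[n],\ t\in[m],\ j\in[k].
\]
Its value, denoted $\bas$, is the infimum of $L_S$ over the cell.
\end{definition}

For $k=1$ these are the initial basin and the basin value of \citet{SS}. For $k>1$ we do not claim that all local minima in the cell have the same value. Our lower bounds hold on the whole cell, and hence on any basin inside it.

\subsection{Spread of the Labels}

Labels that vanish outside one row pose a scalar problem, so we need to count how many rows and columns really take part.

\begin{definition}[Spread]
Let $p_j=((YY^\top)^{1/2})_{jj}/\norm{Y}_*$ and $q_t=((Y^\top Y)^{1/2})_{tt}/\norm{Y}_*$, so that $\sum_jp_j=\sum_tq_t=1$. The spread of $Y$ is
\[
\mu(Y)=\Big(\sum_{j=1}^kp_j^2+\sum_{t=1}^mq_t^2\Big)^{-1}.
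\]
\end{definition}

Always $\mu(Y)\le\min\{k,m\}$. If $p_j\le K/k$ and $q_t\le K/m$ for all $j,t$, as under the usual incoherence condition, then $\mu(Y)\ge\min\{k,m\}/(2K)$. For $Y=\bu\by^\top$ we have $p_j=u_j^2/\norm{\bu}^2$ and $q_t=y_t^2/\norm{\by}^2$. The all-ones matrix has spread $km/(k+m)$.

\section{Below the Threshold: The Value of the Initial Cell}\label{sec:value}

\subsection{No Progress in Nuclear Norm}

All our lower bounds derive from the following theorem or from its proof. It places no restriction on the size of the weights.

\begin{theorem}\label{thm:nuclear}
Let the inputs be orthogonal, let $Y$ have rank $r$, and let $\epsilon\in(0,1)$. If
\begin{equation}\label{eq:cond}
(n+r)^2\log(k+m)\le c\,\epsilon^2\mu(Y),
\end{equation}
then with probability at least $1-e^{-c\epsilon^2\mu(Y)}$, every point of the initial cell satisfies
\begin{equation}\label{eq:nuclear}
\norm{VH-Y}_*\ge(1-\epsilon)\norm{Y}_* .
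\end{equation}
On this event, $m\cdot\bas\ge(1-\epsilon)^2\norm{Y}_*^2/(n+r)$.
\end{theorem}

To see where the obstruction comes from, let $Y$ be the all-ones matrix with $k=m=2^n$. Imagine that each sign pattern occurs at exactly one output and each activation pattern at exactly one input. Pair each input with the output whose weights are negative exactly on the neurons active on that input. On these pairs the prediction is non-positive throughout the cell. After a permutation, $Y-VH$ therefore has trace at least $m=\norm{Y}_*$, and a low-rank matrix with a large trace has a large Frobenius norm (compare \citealp{Alon}).

In the theorem, $k$ and $m$ may be barely larger than $n^2$. No such pairs then occur: every output has positive weights on about $n/4$ of the neurons active on every input. The proof, given in Appendix~\ref{app:nuclear}, has three steps. First, a variational formula for the nuclear norm makes outputs and inputs interact only through one positive definite matrix of order $n+r$. Second, we replace the random signs of $V$ by a random support, which costs a factor $(k+m)^{O((n+r)^2)}$ in probability. Third, with supports in place of signs all relevant quantities are rational functions of that matrix, so the sample averages converge uniformly to their values in the idealized situation above.

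\subsection{The Value for General Labels}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$, padded with zeros, and let $Y_n$ be a truncation of its singular value decomposition to the first $n$ terms. Define
\[
\mathcal{E}_n(Y)=\frac{(\sigma_1+\dots+\sigma_n)^2}{n}+\sum_{\ell>n}\sigma_\ell^2 .
\]
By the Eckart--Young theorem, every network of width $n$ pays the second term. The first is the additional cost of staying in the initial cell.

\begin{theorem}\label{thm:value}
If $\rank(X)=m$, then $\E[m\cdot\bas]\le8\,\mathcal{E}_n(Y)$ for every $n$. If the inputs are orthogonal and $n^2\log(k+m)\le c\,\mu(Y_n)$, then
\[
\pr{m\cdot\bas\ge\tfrac1{33}\,\mathcal{E}_n(Y)}\ge1-e^{-c\mu(Y_n)} .
\]
\end{theorem}

When $\rank(X)=m$, the labels that one neuron can fit are the matrices $\bu\by^\top$ with $\by\ge0$. For these we can identify the constant.

\begin{theorem}\label{thm:one}
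Let $Y=\bu\by^\top$ with $\by\ge0$. If $\rank(X)=m$, then $\E[\bas]\le(1/n+C/n^2)L_S(0)$. Along any sequence of such problems with orthogonal inputs, $n\to\infty$ and $n^2\log(k+m)=o(\mu(Y))$,
\[
\frac{n\cdot\bas}{L_S(0)}\longrightarrow1\qquad\text{in probability.}
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:value}. For $k=1$ the same labels give $\E[\bas]=(3/4)^nL_S(0)$, since an example can be fitted as soon as one of its active neurons has an output weight of the right sign.

The slow rate requires both kinds of constraints in the definition of the cell. If the output signs were free, each input could use one of its active neurons, and an exact fit would exist with probability at least $1-m2^{-n}$. If the activation patterns were free, each output could use one weight of the right sign, and the probability would be at least $1-k2^{-n}$.

\subsection{Non-orthogonal Data}

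Linear independence alone cannot give a lower bound. If the inputs are close enough to a common direction, they are likely to share one activation pattern, and width $O(\log k)$ suffices for the labels of Thm.~\ref{thm:one}. Exact orthogonality, however, is not needed.

\begin{theorem}\label{thm:data}
Let $Y$ be a fixed matrix of rank $r$, and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item Suppose the inputs are i.i.d.\ and spherically symmetric, independently of the initialization. Under Eq.~(\ref{eq:cond}), Eq.~(\ref{eq:nuclear}) holds on the whole initial cell with probability at least $1-e^{-c\epsilon^2\mu(Y)}-16n^2/(\epsilon^2d)$.
\item Suppose the inputs are arbitrary, and let $\kappa$ be the largest eigenvalue of the Gram matrix of the vectors $\bx_t/\norm{\bx_t}$. If $(n+r)^2(n+\log(k+m))\le c\epsilon^2\mu(Y)/\kappa$, then Eq.~(\ref{eq:nuclear}) holds on the whole initial cell with probability at least $1-e^{-c\epsilon^2\mu(Y)/\kappa}$.
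\end{enumerate}
\end{theorem}

Thus Gaussian inputs with $m\le d$ behave like orthogonal ones, and for spread-out labels every dataset with bounded $\kappa$ requires polynomial width. The proof appears in Appendix~\ref{app:data}.

\section{Above the Threshold: Global Minima in the Initial Cell}\label{sec:exact}

\subsection{The Squared Loss}

The square in Eq.~(\ref{eq:cond}) counts the entries of a matrix that appears only in the proof. The next theorem shows that it nevertheless gives the right threshold.

\begin{theorem}\label{thm:exact}
Suppose $\rank(X)=m$ and $\rank(Y)=r$. Let $s=\min\{k,m\}$ and $\delta\in(0,1)$. If
\[
n\ge C\,r\sqrt{s}\,\log^2(2s)\log(2km/\delta),
\]
then with probability at least $1-\delta$ the initial cell contains a point with $L_S(W,V)=0$.
\end{theorem}

Conversely, for orthogonal inputs and labels of any rank, $\bas>0$ with probability at least $1-e^{-c\mu(Y)}$ whenever $n\le c\sqrt{\mu(Y)/\log(k+m)}$. This follows from Thm.~\ref{thm:nuclear} if $r\le n$, and from the Eckart--Young theorem otherwise. So for incoherent labels of bounded rank, which a bounded number of neurons can fit, \emph{the initial cell reaches zero loss at width $\sqrt{\min\{k,m\}}$, up to factors polylogarithmic in $km$}. We have not determined these factors, nor the optimal dependence on a growing rank.

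For the all-ones matrix, the construction partitions $[k]\times[m]$ into rectangles, one for each neuron. The neurons are grouped into about $\sqrt s$ small blocks. Each output selects a block on which all its weights are positive, and each input selects a block that is entirely active on it. A given output and input can almost always be connected through either of their two blocks. A table indexed by pairs of blocks says which one to use, and it has enough entries to record the exceptions. Appendix~\ref{app:exact} gives the details.

\subsection{The Cross-Entropy Loss}

The obstruction comes from having to reproduce the values of the labels. If only the largest output has to be correct, logarithmic width is again enough.

\begin{proposition}\label{prop:ce}
Suppose $\rank(X)=m$, and let each input have an arbitrary class $j_t\in[k]$. With probability at least $1-km(7/8)^n$, the infimum of the softmax cross-entropy loss over the initial cell is zero.
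\end{proposition}

The short proof is in Appendix~\ref{app:ce}.

\appendix

\section{Proofs of Auxiliary Results}

\subsection{From Signs to Supports}

For a compact semi-algebraic set $\Xcal$, let $\betti(\Xcal)$ be the sum of its Betti numbers over $\mathbb{Z}/2$. It is zero if $\Xcal$ is empty, and at least one otherwise. We use two published bounds.
\begin{itemize}
\item[(F1)] If $\Xcal\subset\R^\nu$ is defined by polynomial inequalities $g_1\ge0,\dots,g_s\ge0$ whose degrees sum to $D$, then $\betti(\Xcal)\le\frac12(2+D)(1+D)^{\nu-1}$ \citep[Thm.~3]{Mil}.
\item[(F2)] For $s\ge\nu\ge2$, any $s$ polynomials of degree at most $D$ in $\nu$ real variables realize at most $(50Ds/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$. This is Warren's bound, in the form given by \citet[Thm.~6.2.1]{Mat}.
\end{itemize}

\begin{lemma}\label{lem:mv}
Let $\Xcal\subset\R^\nu\times\R^L$ be compact and semi-algebraic, and denote the last $L$ coordinates by $z_1,\dots,z_L$. For $\xi\in\{-1,1\}^L$ and $I\subseteq[L]$, let
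\[
\Xcal_\xi=\Xcal\cap\{\xi_\ell z_\ell\ge0\text{ for all }\ell\},\qquad
\Xcal^I=\Xcal\cap\{z_\ell=0\text{ for all }\ell\notin I\}.
\]
If $\xi$ and $I$ are uniformly random, then
\[
\pr{\Xcal_\xi\ne\emptyset}\le\Big(\max_{I'\subseteq[L]}\betti(\Xcal^{I'})\Big)\cdot\pr{\Xcal^I\neq\emptyset}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{Y}$ be any compact semi-algebraic set, and let $\mathcal{Y}_+,\mathcal{Y}_-,\mathcal{Y}_0$ be its intersections with $\{z_\ell\ge0\}$, $\{z_\ell\le0\}$ and $\{z_\ell=0\}$. These are subcomplexes of a triangulation of $\mathcal{Y}$, so the Mayer--Vietoris sequence
\[
\mathrm{H}_*(\mathcal{Y}_0)\to\mathrm{H}_*(\mathcal{Y}_+)\oplus\mathrm{H}_*(\mathcal{Y}_-)\to\mathrm{H}_*(\mathcal{Y})
\]
is exact in the middle. Hence $\betti(\mathcal{Y}_+)+\betti(\mathcal{Y}_-)\le\betti(\mathcal{Y}_0)+\betti(\mathcal{Y})$.

Start from $\sum_\xi\betti(\Xcal_\xi)$. For $\ell=1,\dots,L$ in turn, replace the two options $z_\ell\ge0$ and $z_\ell\le0$ by the two options $z_\ell=0$ and no condition on $z_\ell$. By the inequality above, no step decreases the sum. Therefore
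\[
|\{\xi:\Xcal_\xi\neq\emptyset\}|\le\sum_\xi\betti(\Xcal_\xi)\le\sum_I\betti(\Xcal^I).
\]
Only non-empty sets contribute to the last sum. Dividing by $2^L$ proves the lemma.
\end{proof}

\subsection{Two Matrix Inequalities}

The first is a form of the standard variational formula for the nuclear norm.

\begin{lemma}\label{lem:var}
For $F\in\R^{k\times N}$ and $G\in\R^{m\times N}$,
\[
\inf_{Q\succ0}\ \Big(\tr(FQF^\top)+\tr(GQ^{-1}G^\top)\Big)\le2\norm{FG^\top}_* .
\]
\end{lemma}

\begin{proof}
For $\eta>0$ put $\Sigma_F=F^\top F+\eta I$, $\Sigma_G=G^\top G+\eta I$, and
\[
U=(\Sigma_F^{1/2}\Sigma_G\Sigma_F^{1/2})^{1/2},\qquad Q=\Sigma_F^{-1/2}U\Sigma_F^{-1/2}.
\]
The two traces in the lemma are at most $\tr(Q\Sigma_F)=\tr U$ and $\tr(Q^{-1}\Sigma_G)=\tr(U^{-1}U^2)=\tr U$. At $\eta=0$ the non-zero eigenvalues of $U^2$ are those of $FG^\top GF^\top$. So $\tr U\to\norm{FG^\top}_*$ as $\eta\to0$.
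\end{proof}

Now let $N=n+r$, and denote the last $r$ indices by $*$. For a positive definite $Q\in\R^{N\times N}$ and $T\subseteq[n]$, define the $r\times r$ matrices
\[
Z_Q(T)=Q_{**}-Q_{*T}Q_{TT}^{-1}Q_{T*},\qquad R_Q(T)=(I+Z_Q(T))^{-1},
\]
with $Z_Q(\emptyset)=Q_{**}$. The Schur complement $Z_Q(T)$ is positive definite, so $0\prec R_Q(T)\prec I$. Moreover,
\begin{equation}\label{eq:schur}
\ba^\top Z_Q(T)\ba=\min\{(\bv,\ba)^\top Q(\bv,\ba):\bv\in\R^n,\ \supp(\bv)\subseteq T\},
\end{equation}
with a unique minimizer that depends continuously on $Q$. The matrix $R_Q(T)$ is the lower right block of the inverse of
\[
\begin{pmatrix}Q_{TT}&Q_{T*}\\Q_{*T}&Q_{**}+I\end{pmatrix}.
\]
Cramer's rule thus gives the following fact.
\begin{itemize}
\item[(F3)] For fixed $\ba$ and $T$, each of $\ba^\top Z_Q(T)\ba$ and $\ba^\top R_Q(T)\ba$ is a ratio of two polynomials of degree at most $N$ in the entries of $Q$, with a denominator that is positive for $Q\succ0$.
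\end{itemize}

\begin{lemma}\label{lem:dual}
Let $Q\succ0$, $T\subseteq[n]$ and $\ba,\bb\in\R^r$. If $\bv\in\R^n$ is supported on $T$ and $\bh\in\R^n$ vanishes on $T$, then
\begin{align}
(\bv,\ba)^\top Q(\bv,\ba)&\ge3\norm{\ba}^2-4\,\ba^\top R_Q(T)\ba,\label{eq:row}\\
(\bh,\bb)^\top Q^{-1}(\bh,\bb)&\ge4\,\bb^\top R_Q(T)\bb-\norm{\bb}^2.\label{eq:col}
\end{align}
\end{lemma}

\begin{proof}
Write $Z=Z_Q(T)$ and $R=R_Q(T)$. For $z>0$ we have $z\ge3-4/(1+z)$ and $1/z\ge4/(1+z)-1$, both being equivalent to $(z-1)^2\ge0$. Hence $Z\succeq3I-4R$ and $Z^{-1}\succeq4R-I$. The first of these and Eq.~(\ref{eq:schur}) give Eq.~(\ref{eq:row}).

The left side of Eq.~(\ref{eq:col}) equals $\max_{\bz}\big(2\inner{\bz,(\bh,\bb)}-\bz^\top Q\bz\big)$. Restrict the maximum to $\bz=(\bv',\ba')$ with $\bv'$ supported on $T$, so that $\inner{\bv',\bh}=0$. By Eq.~(\ref{eq:schur}), the restricted maximum is $\max_{\ba'}(2\inner{\ba',\bb}-\ba'^\top Z\ba')=\bb^\top Z^{-1}\bb$. This gives Eq.~(\ref{eq:col}).
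\end{proof}

\subsection{Hidden Layers Available in the Cell}

The following observation is taken from the proof of Thm.~4 of \citet{SS}. It lets us specify $H$ in place of $W$ in all our upper bounds. We call neuron $i$ \emph{active} on input $t$ if $\inner{\bw^0_i,\bx_t}>0$.

\begin{lemma}\label{lem:free}
Suppose $\rank(X)=m$. Let $H\ge0$ satisfy $H_{it}=0$ whenever $i$ is not active on $t$, and let $V_{ji}V^0_{ji}\ge0$ for all $j,i$. Then some $(W,V)$ in the initial cell has hidden layer $H$.
\end{lemma}

\begin{proof}
Take a solution of $WX^\top=H$.
\end{proof}

\section{Proofs of Main Theorems}

\subsection{Proof of Thm.~\ref{thm:nuclear}}\label{app:nuclear}

The cell is invariant under positive scaling of $V$, so we may assume $\norm{Y}_*=1$. Put $N=n+r$, $M=k+m$ and $\mu=\mu(Y)$. For small $c$, Eq.~(\ref{eq:cond}) implies $N\le M$. Symmetric $N\times N$ matrices form a space of dimension $\nu=N(N+1)/2$, and $2\le N\le\nu\le N^2$.

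Splitting each singular value evenly between its two singular vectors gives $\ba_j,\bb_t\in\R^r$ with
\begin{equation}\label{eq:balance}
Y_{jt}=\inner{\ba_j,\bb_t},\qquad\sum_j\ba_j\ba_j^\top=\sum_t\bb_t\bb_t^\top,\qquad\norm{\ba_j}^2=p_j,\qquad\norm{\bb_t}^2=q_t .
\end{equation}
Let $T_t=\{i:\inner{\bw_i^0,\bx_t}<0\}$. Throughout the cell, $\bh_t$ vanishes on $T_t$. Let $I_1,\dots,I_k$ be auxiliary uniformly random subsets of $[n]$, independent of each other and of everything else, and define
\[
\Delta(Q)=\sum_{j=1}^k\ba_j^\top R_Q(I_j)\ba_j-\sum_{t=1}^m\bb_t^\top R_Q(T_t)\bb_t .
\]
Let $\mathcal{B}$ be the event that some point of the cell has $\norm{VH-Y}_*<1-\epsilon$. We need two lemmas. Neither assumes that the inputs are orthogonal.

\begin{lemma}\label{lem:reduce}
Conditionally on $W^0$ and the inputs,
\[
\pr{\mathcal{B}}\le M^{4N^2}\cdot\pr{\sup_{Q\succ0}\Delta(Q)\ge\epsilon/2}.
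\]
\end{lemma}

\begin{proof}
The sets $T_t$ are now fixed, and $\mathcal{B}$ depends only on the uniformly random matrix $\xi=\sign(V^0)$. Define
\[
\Phi(Q,V)=\sum_j(\bv_j,\ba_j)^\top Q(\bv_j,\ba_j)+4\sum_t\bb_t^\top R_Q(T_t)\bb_t-1,
\]
and for $K>1$ let
\[
\Xcal=\{(Q,V):K^{-1}I\preceq Q\preceq KI,\ \Phi(Q,V)\le2-2\epsilon\}.
\]
This set is semi-algebraic. It is compact, since $\norm{V}_F^2\le3K$ on it. We apply Lemma~\ref{lem:mv} with the entries of $V$ as the last $L=kn$ coordinates, identifying a subset of these coordinates with a tuple $I=(I_1,\dots,I_k)$. Three facts are required.

\emph{If $\mathcal{B}$ holds for $\xi$ and $K$ is large, then $\Xcal_\xi\ne\emptyset$.} Take $(W,V)$ witnessing $\mathcal{B}$. We have $(VH-Y)_{jt}=\inner{(\bv_j,\ba_j),(\bh_t,-\bb_t)}$, so Lemma~\ref{lem:var} gives $Q\succ0$ with
\[
\sum_j(\bv_j,\ba_j)^\top Q(\bv_j,\ba_j)+\sum_t(\bh_t,-\bb_t)^\top Q^{-1}(\bh_t,-\bb_t)\le2-2\epsilon .
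\]
By Eq.~(\ref{eq:col}) and $\sum_tq_t=1$, the left side is at least $\Phi(Q,V)$. So $(Q,V)\in\Xcal_\xi$ for large $K$. There are finitely many $\xi$, and we fix one $K$ that works for all of them.

\emph{If $\Xcal^I\ne\emptyset$, then $\sup_Q\Delta(Q)\ge\epsilon/2$.} For $(Q,V)\in\Xcal^I$, each $\bv_j$ is supported on $I_j$. By Eq.~(\ref{eq:row}) and $\sum_jp_j=1$, we get $2-2\epsilon\ge\Phi(Q,V)\ge2-4\Delta(Q)$.

\emph{For every $I$, $\betti(\Xcal^I)\le M^{4N^2}$.} On the matrices $V$ supported on $I$, the function $\Phi(Q,\cdot)$ is convex, with a unique minimizer $V(Q)$ that is continuous in $Q$. Moving $V$ along the segment to $V(Q)$ is a deformation retraction of $\Xcal^I$. By Eq.~(\ref{eq:schur}), its image is homeomorphic to
\[
\Big\{Q:K^{-1}I\preceq Q\preceq KI,\ \ \sum_j\ba_j^\top Z_Q(I_j)\ba_j+4\sum_t\bb_t^\top R_Q(T_t)\bb_t\le3-2\epsilon\Big\}\subset\R^\nu .
\]
A symmetric matrix is positive semidefinite exactly when the $N$ elementary symmetric functions of its eigenvalues are non-negative. So the two matrix inequalities amount to $2N$ polynomial inequalities of degree at most $N$. By (F3), clearing denominators turns the last inequality into one of degree at most $MN$. The degrees sum to at most $3M^2$, and (F1) gives $\betti(\Xcal^I)\le(4M^2)^{N^2}\le M^{4N^2}$.
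\end{proof}

\begin{lemma}\label{lem:uniform}
Suppose $T_1,\dots,T_m$ are independent, and each is within total variation distance $\epsilon/8$ of a uniformly random subset of $[n]$. Under Eq.~(\ref{eq:cond}) with $c$ small enough,
\[
\pr{\sup_{Q\succ0}\Delta(Q)\ge\epsilon/2}\le e^{-\epsilon^2\mu/8}.
\]
\end{lemma}

\begin{proof}
Fix $Q$, and let $\bar R$ be the mean of $R_Q(T)$ for uniform $T$. If the $T_t$ were uniform, we would have $\E\Delta(Q)=\tr\big(\bar R(\sum_j\ba_j\ba_j^\top-\sum_t\bb_t\bb_t^\top)\big)=0$ by Eq.~(\ref{eq:balance}). Since $\bb_t^\top R_Q(T)\bb_t\in[0,q_t]$, in general $\E\Delta(Q)\le\epsilon/8$.

List the vectors $\ba_j,\bb_t$ as $\bz_1,\dots,\bz_M$ and put $\pi_\ell=\norm{\bz_\ell}^2$, so that $\sum_\ell\pi_\ell^2=1/\mu$. Let $f_\ell(Q,T)$ be $\bz_\ell^\top R_Q(T)\bz_\ell$ rounded down to a multiple of $\pi_\ell/M$ (zero if $\pi_\ell=0$). Define $\hat\Delta$ like $\Delta$, using the rounded terms. Each of the two sums decreases by at most $1/M$, so $|\Delta-\hat\Delta|\le1/M$ and
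\begin{equation}\label{eq:round}
\sup_Q\Delta(Q)\le\Psi+\frac2M+\frac\epsilon8,\qquad\text{where }\Psi=\sup_Q\big(\hat\Delta(Q)-\E\hat\Delta(Q)\big).
\end{equation}
By (F3), for fixed $(\ell,T)$ the value $f_\ell(Q,T)$ is determined by the signs of $M$ polynomials of degree at most $N$ in $Q$. By (F2), for any list of $s\ge M$ pairs $(\ell,T)$, the vector of the corresponding values has at most
\begin{equation}\label{eq:count}
(50sM)^{N^2}
\end{equation}
possibilities as $Q$ varies.

The variable $\hat\Delta(Q)$ is a sum of $M$ independent terms. For each realization of the sets, the vector of these terms has Euclidean norm at most $\mu^{-1/2}$, and takes at most $(50M^2)^{N^2}\le M^{8N^2}$ values. Symmetrization and Massart's finite class lemma give
\[
\E\Psi\le2\mu^{-1/2}\sqrt{2\log M^{8N^2}}=8N\sqrt{\log(M)/\mu}\le8\sqrt c\,\epsilon .
\]
Also $1\le N^2\log M\le c\epsilon^2M$, so $\E\Psi+2/M\le\epsilon/8$ for small $c$. By Eq.~(\ref{eq:round}), the event in the lemma implies $\Psi\ge\E\Psi+\epsilon/4$. Changing the $\ell$-th set changes $\Psi$ by at most $\pi_\ell$. The bounded differences inequality bounds the probability by $\exp(-2(\epsilon/4)^2\mu)$.
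\end{proof}

\begin{proof}[Proof (of Thm.~\ref{thm:nuclear})]
For orthogonal inputs the sets $T_t$ are independent and uniform. Averaging Lemma~\ref{lem:reduce} over $W^0$ and applying Lemma~\ref{lem:uniform},
\[
\pr{\mathcal{B}}\le\exp(4N^2\log M-\epsilon^2\mu/8)\le e^{-c\epsilon^2\mu}
\]
for small $c$. Finally, $VH-Y$ has rank at most $n+r$, so $\norm{VH-Y}_F^2\ge\norm{VH-Y}_*^2/(n+r)$.
\end{proof}

\subsection{Proofs of Thm.~\ref{thm:value} and Thm.~\ref{thm:one}}\label{app:value}

\begin{proof}[Proof (of Thm.~\ref{thm:value})]
The upper bound uses Maurey's sampling argument \citep{Pis}. Split each right singular vector of $Y_n$ into its positive and negative parts, whose norms sum to at most $\sqrt2$. This gives $Y_n=\Lambda\,\E[\bu\by^\top]$, where $\Lambda\le\sqrt2\norm{Y_n}_*$ and $(\bu,\by)$ is a random pair of unit vectors with $\by\ge0$. For each neuron $i$, draw an independent copy of this pair and set
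\[
V_{ji}=\frac{4\Lambda}{n}\,u_j\,\one[u_jV^0_{ji}>0],\qquad H_{it}=y_t\,\one[i\text{ is active on }t].
\]
By Lemma~\ref{lem:free} this defines a point of the cell. The contributions of the neurons to $VH$ are independent. Each has mean $Y_n/n$ and expected squared Frobenius norm $4\Lambda^2/n^2$. Hence
\[
\E\norm{VH-Y}_F^2\le\norm{Y-Y_n}_F^2+4\Lambda^2/n\le8\,\mathcal{E}_n(Y).
\]

For the lower bound, note that the cell does not depend on the labels, and apply Thm.~\ref{thm:nuclear} to $Y_n$ with $\epsilon=1/2$. With the stated probability, $\norm{VH-Y_n}_F^2\ge\norm{Y_n}_*^2/(8n)$ on the whole cell. Let $\rho=\norm{VH-Y}_F$. The Eckart--Young theorem gives $\norm{Y-Y_n}_F\le\rho$, and hence $\norm{VH-Y_n}_F\le2\rho$. Therefore $\mathcal{E}_n(Y)\le32\rho^2+\rho^2$.
\end{proof}

\begin{proof}[Proof (of Thm.~\ref{thm:one})]
We may assume $n\ge2$. Let $P_j$ be the set of $i$ for which $V^0_{ji}$ has the sign of $u_j$ (taken as positive if $u_j=0$), and let $A_t$ be the set of neurons active on $t$. Set
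\[
\bv_j=u_j\one_{P_j}/|P_j|,\qquad\bh_t=n\,y_t\one_{A_t}/|A_t|,
\]
using the zero vector for an empty set. For fixed $j,t$, the sets $P_j$ and $A_t$ are independent and uniform. Given their sizes $s,s'\ge1$, the prediction is $Y_{jt}\cdot n|P_j\cap A_t|/(ss')$. The size of the intersection is hypergeometric, so the factor multiplying $Y_{jt}$ has mean $1$ and variance
\[
\frac1{n-1}\cdot\frac{n-s}{s}\cdot\frac{n-s'}{s'} .
\]
For $s\ge1$ we have $\frac1s\le\frac1{s+1}+\frac3{(s+1)(s+2)}$. For $s\sim\mathrm{Bin}(n,1/2)$, these two terms have means at most $2/n$ and $12/n^2$. Hence $\E[\frac{n-s}{s};\,s\ge1]\le1+12/n+2^{-n}$. One of the two sets is empty with probability at most $2^{1-n}$. The expected squared error at $(j,t)$ is therefore at most $(1/n+C/n^2)Y_{jt}^2$, which proves the first claim.

For the second claim, let $\zeta=n\cdot\bas/L_S(0)\ge0$. We have just shown $\E\zeta\le1+o(1)$. Since $\norm{Y}_*=\norm{Y}_F$, Thm.~\ref{thm:nuclear} gives $\E[1-\zeta]_+\to0$. Thus $\E|\zeta-1|=\E\zeta-1+2\,\E[1-\zeta]_+\to0$.
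\end{proof}

\subsection{Proof of Thm.~\ref{thm:data}}\label{app:data}

We keep the notation of Appendix~\ref{app:nuclear}.

\emph{Random inputs.} Let $\Gamma$ be the Gram matrix of the normalized rows of $W^0$. Then $\E\norm{\Gamma-I}_F^2=n(n-1)/d$, so $\norm{\Gamma-I}_F\le\epsilon/4$ except with probability at most $16n^2/(\epsilon^2d)$. Condition on such a $W^0$. The sets $T_t$ are then independent, each distributed as the set of negative coordinates of an $\mathcal{N}(0,\Gamma)$ vector. The eigenvalues $\lambda_i$ of $\Gamma$ lie in $[1/2,3/2]$, so
\[
\mathrm{KL}\big(\mathcal{N}(0,\Gamma)\,\|\,\mathcal{N}(0,I)\big)=\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le\frac12\norm{\Gamma-I}_F^2 .
\]
By Pinsker's inequality, each $T_t$ is within $\epsilon/8$ of uniform in total variation. Lemmas~\ref{lem:reduce} and~\ref{lem:uniform} now apply as in the proof of Thm.~\ref{thm:nuclear}, with the average taken over the inputs.

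\emph{Arbitrary inputs.} We use the following case of \citet[Thm.~1]{CDP}. If $G_1,\dots,G_m$ are jointly Gaussian vectors, each standard, whose joint covariance is at most $\kappa I$, then for non-negative measurable functions $g_t$,
\[
\E\prod_tg_t(G_t)\le\prod_t\big(\E\,g_t(G_t)^\kappa\big)^{1/\kappa}.
\]
The law of the cell does not depend on the lengths of the rows of $W^0$, so we may take $W^0$ to be standard Gaussian. The vectors $G_t=W^0\bx_t/\norm{\bx_t}$ then satisfy the hypothesis. Together with Hoeffding's lemma and $\kappa\ge1$, this gives for fixed $Q$ and all $\lambda>0$
\[
\E\exp\big(\lambda(\hat\Delta(Q)-\E\hat\Delta(Q))\big)\le\exp\big(\kappa\lambda^2/(8\mu)\big).
\]
Hence $\hat\Delta(Q)-\E\hat\Delta(Q)\ge\epsilon/4$ with probability at most $e^{-\epsilon^2\mu/(8\kappa)}$.

By Eq.~(\ref{eq:count}) applied to all $M2^n$ pairs $(\ell,T)$, there are at most $(50M^22^n)^{N^2}$ distinct random variables $\hat\Delta(Q)$. Each $T_t$ is uniform, so Eq.~(\ref{eq:round}) still holds, and $2/M\le\epsilon/8$ for small $c$. A union bound and Lemma~\ref{lem:reduce} give
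\[
\pr{\mathcal{B}}\le\exp\big(12N^2(n+\log M)-\epsilon^2\mu/(8\kappa)\big)\le e^{-c\epsilon^2\mu/\kappa}
\]
for small $c$. \qed

\subsection{Proof of Thm.~\ref{thm:exact}}\label{app:exact}

The main step is a partition lemma. It allows arbitrary dependence between the elements of each random set, which is why the theorem needs no condition on the angles between the inputs.

\begin{lemma}\label{lem:rect}
Let $J_1,\dots,J_n\subseteq[k]$ and $D_1,\dots,D_n\subseteq[m]$ be $2n$ independent random sets, each containing any given element with probability $1/2$. Let $s=\min\{k,m\}$ and $\delta\in(0,1)$. If
\[
n\ge C\sqrt s\,\log^2(2s)\,\big\lceil\log_2(\max\{k,m\}/\delta)\big\rceil,
\]
then with probability at least $1-\delta$ there are sets $J_i'\subseteq J_i$ and $D_i'\subseteq D_i$, possibly empty, such that every pair in $[k]\times[m]$ lies in exactly one rectangle $J_i'\times D_i'$.
\end{lemma}

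\begin{proof}
By symmetry, assume $m\le k$. Let $g=\lceil\frac12\log_2(8m)\rceil$. A \emph{round} uses $2^{g+1}$ \emph{row blocks} and $2^g\lceil\log(8m)\rceil$ \emph{column blocks}, which are disjoint sets of $g$ indices from $[n]$. It thus needs $O(\sqrt m\log^2(2m))$ indices.

For $j\in[k]$, let $\alpha(j)$ be the first row block such that $j\in J_i$ for all of its indices $i$. For $t\in[m]$, let $\beta(t)$ be the first column block such that $t\in D_i$ for all of its indices $i$. Call a pair $(\alpha,\beta)$ of a row block and a column block \emph{marked} if there is a $t$ with $\beta(t)=\beta$ and $t\notin\bigcup_{i\in\alpha}D_i$. The round \emph{serves} $j$ if
\begin{enumerate}
\item $\alpha(j)$ exists;
\item $\beta(t)$ exists for every $t$; and
\item $j\in\bigcup_{i\in\beta}J_i$ whenever $(\alpha(j),\beta)$ is marked.
\end{enumerate}
The first condition fails with probability at most $e^{-2}$, and the second with probability at most $1/8$. Condition on the sets $J_i$ of the row blocks and the sets $D_i$ of the column blocks. This determines $\alpha(j)$ and all $\beta(t)$; suppose they exist. The third condition fails only if for some $t$,
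\[
t\notin\bigcup_{i\in\alpha(j)}D_i\qquad\text{and}\qquad j\notin\bigcup_{i\in\beta(t)}J_i .
\]
This involves $2g$ independent sets on which we have not conditioned. Its probability is $4^{-g}$ for each $t$, and $m4^{-g}\le1/8$. So the round serves $j$ with probability at least $1-e^{-2}-1/4>1/2$.

Let $J$ be any non-empty set of rows served by the round. We partition $J\times[m]$ using the indices of the round. For $i$ in a row block $\alpha$, let
\begin{align*}
J_i'&=\{j\in J:\alpha(j)=\alpha\},\\
D_i'&=\{t:(\alpha,\beta(t))\text{ is unmarked, and $i$ is the first index in $\alpha$ with }t\in D_i\}.
\end{align*}
For $i$ in a column block $\beta$, let
\begin{align*}
J_i'&=\{j\in J:(\alpha(j),\beta)\text{ is marked, and $i$ is the first index in $\beta$ with }j\in J_i\},\\
D_i'&=\{t:\beta(t)=\beta\}.
\end{align*}
In both cases $J_i'\subseteq J_i$ and $D_i'\subseteq D_i$. A pair $(j,t)\in J\times[m]$ can be covered only by an index in $\alpha(j)\cup\beta(t)$. If $(\alpha(j),\beta(t))$ is unmarked, then $t\in D_i$ for some $i\in\alpha(j)$, since otherwise $t$ would mark it. The first such $i$ covers the pair and no other index does. If it is marked, then $j\in J_i$ for some $i\in\beta(t)$ by the third condition. Again the first such $i$ is the only index covering the pair.

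Finally, use $\lceil\log_2(k/\delta)\rceil$ rounds on disjoint sets of indices. They are independent, so with probability at least $1-\delta$ every row is served by some round. Assign each row to the first round that serves it and combine the partitions. Unused indices receive empty rectangles.
\end{proof}

\begin{proof}[Proof (of Thm.~\ref{thm:exact})]
Splitting right singular vectors into positive and negative parts writes $Y$ as a sum of $2r$ matrices $\bu\by^\top$ with $\by\ge0$. Give each of them its own group of $\lfloor n/(2r)\rfloor$ neurons, and set any remaining neurons to zero. For a neuron $i$ in the group of $\bu\by^\top$, let $J_i$ be the set of $j$ for which $V^0_{ji}$ has the sign of $u_j$ (taken as positive if $u_j=0$), and let $D_i$ be the set of inputs on which $i$ is active.

By Assumption~\ref{as:init}, these sets satisfy the hypothesis of Lemma~\ref{lem:rect}. Apply it to each group with failure probability $\delta/(2r)$. The groups are large enough because $r\max\{k,m\}\le km$. Now put
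\[
V_{ji}=u_j\one[j\in J_i'],\qquad H_{it}=y_t\one[t\in D_i'] .
\]
Each group contributes exactly $\bu\by^\top$, so $VH=Y$. By Lemma~\ref{lem:free}, this is attained in the initial cell.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ce}}\label{app:ce}

Take $V=\lambda\sign(V^0)$ with $\lambda>0$. Let $H_{it}=1$ if $i$ is active on $t$ and $V^0_{j_t,i}>0$, and $H_{it}=0$ otherwise. Lemma~\ref{lem:free} places this point in the cell. Fix $t$ and $j\ne j_t$. No neuron contributes more to the score of $j$ than to the score of $j_t$. A neuron that is active on $t$ and has $V^0_{j_t,i}>0>V^0_{ji}$ contributes $2\lambda$ less. Each neuron is of this kind independently with probability $1/8$. By a union bound, with probability at least $1-km(7/8)^n$ the correct class leads by at least $2\lambda$ on every example. The loss is then at most $\log(1+ke^{-2\lambda})$, which tends to zero as $\lambda\to\infty$. \qed

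\end{document}
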